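# An Asymptotically Sharp Trade-off between Gradient Calls and Coupling Rounds for Fixed-Schedule Methods on Bilinear Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\min_x\max_y f(x)+x^\top Ay-g(y)$ in unrestricted dimension, where $f$ and $g$ are smooth and strongly convex with condition numbers $\kappa_x,\kappa_y$, and the coupling has strength $\ell=L_{xy}/\sqrt{\mu_x\mu_y}$. Separate lower bounds are known for the gradient calls and for the rounds of multiplication by $A$ and $A^\top$ needed to reach relative distance $\epsilon$. Their orders can be attained together. We prove a stronger, joint lower bound for deterministic methods whose order of oracle calls is fixed in advance, and we give a method that matches it in the limit $\epsilon\to0$ followed by $\kappa_x,\kappa_y\to\infty$. With $h^{-1}\ln(1/\epsilon)$ rounds, where $0<h\le\operatorname{arsinh}(1/\ell)$, the optimal gradient counts are $\sqrt{\kappa_x}\ln(1/\epsilon)$ and $\sqrt{\kappa_y}\ln(1/\epsilon)$, both multiplied by

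$$\frac1h\int_0^h\frac{d\theta}{\sqrt{1-\ell^2\sinh^2\theta}}.$$

In the regime $1\ll\ell^2\ll\kappa_x,\kappa_y$, using the least number of rounds therefore costs a factor $\pi/2$ in gradient calls. In the same regime, a deterministic method with an adaptive order of calls loses at least a factor $(2+\pi)/4$ in calls to $f$ if it applies $A^\top$ in the least number of rounds. A method with a random order attains $(2+\pi)/4$ in expectation.

## 1 Introduction

This paper concerns the complexity of the problem

$$\min_x\max_y\ F(x,y):=f(x)+x^\top Ay-g(y)\tag{1}$$

when gradient calls and multiplications by the coupling matrix are counted separately. The distinction matters when $A$ is expensive to access, or when $x$ and $y$ belong to two parties who must communicate in order to multiply.

**Definition 1.1 (Smooth bilinear class).** The function $f$ is $\mu_x$-strongly convex with an $L_x$-Lipschitz gradient, $g$ is $\mu_y$-strongly convex with an $L_y$-Lipschitz gradient, and $\|A\|_2\le L_{xy}$. All five constants are positive, and the dimensions are arbitrary. We write

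$$\kappa_x=\frac{L_x}{\mu_x},\qquad\kappa_y=\frac{L_y}{\mu_y},\qquad\ell=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\qquad K=1+\ell^2,\qquad\bar h=\operatorname{arsinh}(1/\ell).$$

Suppose that a method reduces the distance to the saddle point by a factor $\epsilon$ using $N_f$ calls to $\nabla f$, $N_g$ calls to $\nabla g$, and $R$ coupling rounds. A coupling round multiplies a batch of vectors by $A$ and $A^\top$. The proximal lower bound of Zhang, Hong and Zhang [1, Theorem 3.5] has contraction factor $e^{-\bar h}$ per round. The minimization bound of Drori and Taylor [2] has factor $1-\kappa^{-1/2}$ per gradient. To leading order, they give

$$R\ge\frac{\ln(1/\epsilon)}{\bar h},\qquad N_f\ge\sqrt{\kappa_x}\ln\frac1\epsilon,\qquad N_g\ge\sqrt{\kappa_y}\ln\frac1\epsilon.\tag{2}$$

The two algorithm classes of [1] lie at opposite ends of a range. A proximal method may do unlimited work on $f$ and $g$ between rounds, while a pure first-order method takes one gradient step. Double loop schemes lie in between. We ask how far (2) can be improved across this range.

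Put

$$v(\theta)=\sqrt{1-\ell^2\sinh^2\theta},\qquad I(h)=\int_0^h\frac{d\theta}{v(\theta)}\qquad(0\le h\le\bar h).$$

Consider deterministic methods whose order of calls is fixed in advance, with no restriction on the query points. We show that, as $\epsilon\to0$ and then $\kappa_x,\kappa_y\to\infty$, their optimal budgets form the curve

$$R\sim\frac1h\ln\frac1\epsilon,\qquad N_f\sim\frac{I(h)}h\sqrt{\kappa_x}\ln\frac1\epsilon,\qquad N_g\sim\frac{I(h)}h\sqrt{\kappa_y}\ln\frac1\epsilon,\qquad0<h\le\bar h.\tag{3}$$

Since $I(h)>h$, no such method attains (2). The lower and upper bounds behind (3) are non-asymptotic and hold whenever $\kappa_x,\kappa_y>K+1$.

When $1\ll\ell^2\ll\kappa_x,\kappa_y$, the curve has a simple form: using $c$ times the least number of rounds requires $c\arcsin(1/c)$ times the least number of gradients. At $c=1$ this is $\pi/2$. For an adaptive order of calls we prove a smaller loss, $(2+\pi)/4$, and we do not know whether it is tight for deterministic methods.

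Earlier work on (1) concentrated on orders of magnitude. The iteration bound $\Omega(\sqrt{\kappa_x+\ell^2+\kappa_y}\,\ln(1/\epsilon))$ of [1] was matched in [3, 4, 5]. Following the gradient sliding technique of Lan [6], Kovalev and Borodich [7] separated the three counts. Podlipnova et al. [8] attain $O(\sqrt{\kappa_x})$, $O(\sqrt{\kappa_y})$ and $O(1+\ell)$ calls per halving of the distance with one method, and they also settle the order for nonlinear coupling. Communication rounds for distributed saddle problems are studied in [9], again up to constants. Our lower bound shows that some loss in the constants of such separations is unavoidable.

Sharp constants are known for minimization. The triple momentum method [10] and the information-theoretic exact method [11] attain the rate of [2], and [12] extends them to composite minimization.

We borrow from this work on both sides. Our function $f$ adapts the construction of [2]. The new ingredient is a coupling matrix that alternately slows and restores the progress along that construction, in step with the schedule of the method. The removal of the span assumption is the rotation argument of Nemirovsky [13], as in [1]. Our upper bound combines the function-value potential used to analyze [10, 11] with a primal-dual quadratic form of the kind used by Chambolle and Pock [14].

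**Organization.** Section 2 defines the algorithm classes. Section 3 constructs the worst-case instance for fixed schedules, derives the lower bound, and gives the matching method. Section 4 treats adaptive and random schedules, and Section 5 concludes. The longer computations are in the appendices.

## 2 The algorithm classes

### 2.1 Normalization and the trade-off function

Rescaling $x$ and $y$, we assume throughout that $\mu_x=\mu_y=1$ and $\|A\|_2\le\ell$. In the original variables, the norm of $z=(x,y)$ is thus $(\mu_x\|x\|^2+\mu_y\|y\|^2)^{1/2}$. The initial point is $0$. The saddle point $z^*=(x^*,y^*)$ is characterized by

$$\nabla f(x^*)=-Ay^*,\qquad\nabla g(y^*)=A^\top x^*.\tag{4}$$

The substitution $\sin\vartheta=\ell\sinh\theta$ gives

$$I(h)=\int_0^{\arcsin(\ell\sinh h)}\frac{d\vartheta}{\sqrt{\ell^2+\sin^2\vartheta}},\tag{5}$$

so $I(\bar h)$ is finite. Define

$$S(t)=I^{-1}\big(\min\{t,I(\bar h)\}\big),\qquad t\ge0.$$

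Then $S(0)=0$ and $S'=v(S)$. Hence $S$ is concave and nondecreasing, and $R\,S(N/R)$ is nondecreasing in both $R$ and $N$.

Both bounds use the following description of $I$ in terms of a circle.

**Lemma 2.1 (Circle coordinates).** For real $\varphi$, let $\omega(\varphi)=\sqrt Ke^{i\varphi}-1$ and $\rho(\varphi)=|\omega(\varphi)|$.

1. The function $\rho$ is positive and $1$-Lipschitz, and $\sqrt K|\sin\varphi|\le\rho(\varphi)\le2\sqrt K$. On $[0,\pi]$ it increases from $\ell e^{-\bar h}$ to $\ell e^{\bar h}$.
2. On $[0,\pi]$, the substitution $\rho(\varphi)=\ell e^\theta$ turns $d\varphi/\rho(\varphi)$ into $d\theta/v(\theta)$.
3. For $0<h\le\bar h$, let $\varphi_\pm\in[0,\pi]$ satisfy $\rho(\varphi_\pm)=\ell e^{\pm h}$, and put $\omega_\pm=\omega(\varphi_\pm)$. Then
$$\omega_-=-e^{-2h}\,\overline{\omega_+},\qquad|\omega_+-\omega_-|=2\ell\sqrt K\sinh h.$$

*Proof.* We have $\rho^2=K+1-2\sqrt K\cos\varphi$, so $\rho'=\operatorname{Im}\omega/\rho$. Also $\sqrt K\pm1=\ell e^{\pm\bar h}$. This proves the first part. Next, $\operatorname{Re}\omega=(\ell^2-\rho^2)/2=-\rho\ell\sinh\theta$. Therefore, on $[0,\pi]$,

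$$\omega=\ell e^\theta\big(-\ell\sinh\theta+i\,v(\theta)\big).$$

This gives $\rho'=v(\theta)$, which is the second part. Setting $\theta=\pm h$ gives the third. ∎

### 2.2 General and fixed-schedule algorithms

**Definition 2.2 (General deterministic class).** An algorithm knows the five problem constants and makes calls of three kinds.

- An *$f$-call* submits a list of points and receives the values and gradients of $f$ there.
- A *$g$-call* does the same for $g$.
- A *coupling round* submits lists of vectors $x$ and $y$, and receives all the products $A^\top x$ and $Ay$.

The kind of the next call, the submitted vectors, and the output $\tilde z$ are arbitrary deterministic functions of the earlier answers. The total number of submitted vectors is bounded independently of the instance and its dimensions.

The algorithm has *budget* $(R,N_f,N_g)$ if it never exceeds $R$ rounds, $N_f$ calls to $f$, and $N_g$ calls to $g$. It is *$\epsilon$-accurate* if $\|\tilde z-z^*\|\le\epsilon\|z^*\|$ on every instance of Definition 1.1.

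**Definition 2.3 (Fixed-schedule class).** An algorithm of Definition 2.2 has a *fixed schedule* if its sequence of kinds of calls is the same for all instances. This sequence may depend on the five constants and on $\epsilon$.

The class includes single loop methods, and nested loop methods with preset loop lengths. The loop lengths may vary, and no linear span assumption is made. A method that ends its inner loops by a stopping test falls under Definition 2.2 only.

## 3 Lower bound for fixed-schedule algorithms

### 3.1 The worst-case instance

Write $\kappa=\kappa_x$, assume $\kappa>K+1$, and put

$$\hat K=\frac{K\kappa}{\kappa+\ell^2}\in(1,K),\qquad\gamma(\kappa)=\frac{\sqrt\kappa}{\sqrt{\kappa-K}-1}.$$

Note that $\gamma(\kappa)\to1$ as $\kappa/K\to\infty$.

**Definition 3.1 (Chain).** A chain consists of coordinates $k=1,\dots,d$, each carrying real numbers $p_k,q_k$ and a *level* $G_k$, with $G_1=1$. Each coordinate is silent or active.

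- A *silent* coordinate satisfies $G_{k+1}=G_k-p_kq_k$.
- An *active* coordinate carries a further number $s_k\ge\max\{p_k,0\}$, and satisfies
$$G_k=s_kq_k,\qquad G_{k+1}=G_k-p_kq_k-\frac{s_k(s_k-p_k)}\kappa=(s_k-p_k)\Big(q_k-\frac{s_k}\kappa\Big).\tag{6}$$

The last coordinate is active, with $s_d=p_d=q_d=\sqrt{G_d}>0$. The others are divided into consecutive, possibly empty, blocks $B_1,B_2,\dots$. Each block is *closed*, meaning that

$$\sum_{k\in B_j}(p_k-q_k)(\hat Kq_k-p_k)=0.\tag{7}$$

For $p_k=q_k$, recursion (6) is, after rescaling, the equality case of the recursion in [2, Theorem 4]. We allow $p_k\ne q_k$ and let the coupling supply the difference. Within a block, positive values of $p_k$ first lower the level, so that the next gradient calls uncover little of the solution. Negative values then raise it again. Condition (7) says that one column of norm $\ell$ can produce this effect.

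Let $e_k$ be the unit vectors of $\mathbb R^d$. For each active $k$ put

$$w_k=\sum_{j<k}p_je_j+s_ke_k,$$

and let $C$ be the convex hull of these vectors. Note that $w_d=p$. Define

$$f_0(x)=\max_{w\in C}\Big\{\Big\langle w,\frac{\kappa q}{\kappa-1}-x\Big\rangle-\frac{\|w\|^2}{2(\kappa-1)}\Big\}.$$

This function is convex, and its gradient

$$\nabla f_0(x)=-\operatorname{Proj}_C\big(\kappa q-(\kappa-1)x\big)\tag{8}$$

is $(\kappa-1)$-Lipschitz.

**Proposition 3.2 (Zero-chain property).** Let $k$ be active and $x\in\mathrm{Span}\{e_j:j<k\}$. Then $\nabla f_0(x)\in\mathrm{Span}\{e_j:j\le k\}$. Both $f_0(x)$ and $\nabla f_0(x)$ depend only on $x$ and on the first $k$ coordinates of the chain.

*Proof.* Summing the level recursions gives, for every active $j$,

$$\langle q,w_j\rangle=1-\frac1\kappa\sum_{l<j,\ l\text{ active}}s_l(s_l-p_l).\tag{9}$$

All terms of this sum are nonnegative.

Let $t=\kappa q-(\kappa-1)x$, and let $P$ be the projection of $t$ onto the convex hull of the $w_j$ with $j\le k$. Then $P_k=\lambda s_k$ for some $\lambda\in[0,1]$, and the later entries of $P$ vanish. For active $j>k$, the vector $w_j-w_k$ is supported on indices at least $k$, where $t=\kappa q$. By (9),

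$$\langle t-P,w_j-w_k\rangle=\kappa\langle q,w_j-w_k\rangle+\lambda s_k(s_k-p_k)\le-(1-\lambda)s_k(s_k-p_k)\le0.$$

Adding $\langle t-P,w_k-P\rangle\le0$ gives $\langle t-P,w_j-P\rangle\le0$. Hence $P=\operatorname{Proj}_Ct$, and all claims follow. ∎

Put

$$\xi=\frac{\kappa q-p}{\kappa-1},\qquad o=p-\xi,$$

and let $o^j$ be $o$ with the entries outside $B_j$ set to zero. Let $A_0$ be the matrix whose $j$-th column is $\ell o^j/\|o^j\|$, or zero if $o^j=0$. Its columns have disjoint supports, so $\|A_0\|_2\le\ell$. For any matrices $U,W$ with orthonormal columns, the instance

$$f(x)=\tfrac12\|x\|^2+f_0(U^\top x),\qquad A=UA_0W^\top,\qquad g(y)=\tfrac12\|y\|^2\tag{10}$$

belongs to the class of Definition 1.1.

**Lemma 3.3 (Exact solution).** The saddle point of (10) is $x^*=U\xi$, $y^*=WA_0^\top\xi$. It satisfies $\|z^*\|\le1$ and $\xi_d=\sqrt{G_d}$.

*Proof.* Direct substitution gives

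$$o=\frac\kappa{\kappa-1}(p-q),\qquad\ell^2\xi-o=\frac{\kappa+\ell^2}{\kappa-1}(\hat Kq-p).$$

Thus (7) says that $\ell^2\langle o^j,\xi\rangle=\|o^j\|^2$, and so $A_0A_0^\top\xi=o$. Since $p\in C$, (8) gives $\xi+\nabla f_0(\xi)=\xi-p=-o$. This verifies (4).

Next, $\|y^*\|^2=\langle\xi,o\rangle$, so $\|z^*\|^2=\langle\xi,p\rangle$. From $q-\xi=o/\kappa$ we get

$$\langle q-\xi,p\rangle=\big(\|y^*\|^2+\|o\|^2\big)/\kappa\ge0.$$

Hence $\|z^*\|^2\le\langle q,w_d\rangle\le1$ by (9). Finally, $p_d=q_d$ gives $\xi_d=q_d=\sqrt{G_d}$. ∎

### 3.2 Lower bounding the distance

The next lemma bounds how much of the level must be spent to withstand $n$ gradient calls. Its proof is in Appendix A.

**Lemma 3.4 (A block for $n$ calls).** For every integer $n\ge0$ and every positive starting level, there is a closed block with at least $n$ active coordinates that multiplies the level by at least

$$\exp\Big(-4\gamma(\kappa)\,S\Big(\frac n{2\sqrt\kappa}\Big)\Big).$$

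We choose the columns of $U$ and $W$ while the algorithm runs. To *release* a column is to fix it as a unit vector orthogonal to the earlier columns and to all vectors submitted in its space, including those of the current call. When the algorithm stops, its output counts as submitted and the remaining columns are released. This is possible in sufficiently high dimension.

Under this rule, for every submitted $x$ the vector $U^\top x$ is supported on coordinates released before the call. The same holds for $W^\top y$. If each answer involves only released columns, the interaction is therefore the run of the algorithm on the final instance (10). If the last column of $U$ is released after the output, Lemma 3.3 gives

$$\|\tilde z-z^*\|\ge\sqrt{G_d}\ge\sqrt{G_d}\,\|z^*\|>0.\tag{11}$$

We can now state the first main result.

**Theorem 3.5.** Let $\kappa_x>K+1$. Every $\epsilon$-accurate fixed-schedule algorithm with budget $(R,N_f,N_g)$ satisfies

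$$\ln\frac1\epsilon\le\gamma(\kappa_x)\,(R+2)\,S\Big(\frac{N_f}{(R+2)\sqrt{\kappa_x}}\Big).\tag{12}$$

This holds even if $g=\frac12\|\cdot\|^2$ is known to the algorithm. If $\kappa_y>K+1$, the same inequality holds with $(N_g,\kappa_y)$ in place of $(N_f,\kappa_x)$.

*Proof.* Cut the schedule after rounds $2,4,6,\dots$. Allowing empty phases, this gives $P=\lfloor R/2\rfloor+1$ phases. Let phase $j$ contain $n_j$ calls to $f$. Take $B_j$ from Lemma 3.4 with $n=n_j$, and append the last coordinate after $B_P$. In phase $j$, release columns as follows.

- At the $t$-th $f$-call, release the columns of $U$ up to the $t$-th active coordinate of $B_j$. By Proposition 3.2, the answers involve no others.
- At round $2j-1$, release column $j$ of $W$. The products $A^\top x$ involve only its first $j$ columns. The products $Ay$ involve only the blocks before $B_j$, because $W^\top y$ is supported on indices below $j$.
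- At round $2j$, release the remaining columns of $U$ in $B_j$. The products involve only the first $j$ blocks and the first $j$ columns of $W$.

Calls to $g$ involve no columns. Thus (11) applies, and concavity gives

$$\ln\frac1\epsilon\le-\frac12\ln G_d\le2\gamma(\kappa)\sum_{j=1}^PS\Big(\frac{n_j}{2\sqrt\kappa}\Big)\le2P\gamma(\kappa)\,S\Big(\frac{N_f}{2P\sqrt\kappa}\Big).$$

Since $2P\le R+2$, (12) follows. The last claim follows by exchanging $(x,f,A)$ with $(y,g,-A^\top)$. ∎

The estimates $S(t)\le\bar h$ and $S(t)\le t$ recover the separate bounds (2) from (12), to leading order.

### 3.3 Tightness of the bound

Fix $h\in(0,\bar h]$ and take $\varphi_\pm,\omega_\pm$ from Lemma 2.1. The matching method keeps a complex vector $\Xi$, stored as two real vectors, which estimates $\omega(\varphi)x^*-Ay^*$. Each gradient call rotates $\Xi$ and advances $\varphi$. When $\varphi$ has moved from $\varphi_-$ to $\varphi_+$, a coupling round passes the turn to the other variable.

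**Lemma 3.6 (Angles).** Let $\kappa\ge K+1$ and $n=\lceil2I(h)(\sqrt\kappa+1)\rceil$. There is $M\ge\kappa-1$ such that the recursion

$$\varphi_0=\varphi_-,\qquad\varphi_{j+1}=\varphi_j+2\sigma_j,\qquad\sigma_j=\arcsin\frac{\rho(\varphi_j)}{2\sqrt M}\tag{13}$$

ends at $\varphi_n=\varphi_+$.

*Proof.* The recursion is well defined and continuous in $M\ge\kappa-1$, and $\varphi_n\to\varphi_-$ as $M\to\infty$. Since $\rho$ is $1$-Lipschitz and $2\sigma_j\ge\rho(\varphi_j)/\sqrt M$,

$$\int_{\varphi_j}^{\varphi_{j+1}}\frac{d\varphi}\rho\ge\ln\Big(1+\frac1{\sqrt M}\Big)\ge\frac1{\sqrt M+1}.$$

The integral from $\varphi_-$ to $\varphi_+$ equals $2I(h)$. So $\varphi_n\ge\varphi_+$ at $M=\kappa-1$, and the intermediate value theorem applies. ∎

**Algorithm 1 (Rotation method).** Take $n=n_x$, $M$ and the angles from Lemma 3.6 with $\kappa=\kappa_x$. Write $u(x)=\nabla f(x)-x$. The routine $\mathrm{Sweep}_f(\Xi)$ keeps a real vector $b$ between its executions, initially $b=-u(0)/M$. For $j=0,\dots,n-1$ it performs

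$$\begin{cases}a\leftarrow\big[\rho(\varphi_j)^2\,b+4\sin\sigma_j\operatorname{Im}(e^{i\sigma_j}\Xi)\big]\big/\rho(\varphi_{j+1})^2,\\[2pt]\Xi\leftarrow u(a)+e^{2i\sigma_j}\big(\Xi-u(a)\big),\\[2pt]b\leftarrow a-u(a)/M,\end{cases}\tag{14}$$

and then it returns $\Xi$. The routine $\mathrm{Sweep}_g$, of length $n_y$, is defined in the same way from $g$ and $\kappa_y$.

Start with complex vectors $X=0$ and $Y=0$. Cycle $k=1,2,\dots$ consists of the two phases

$$\Xi=\omega_-X-AY,\quad\Xi'=\mathrm{Sweep}_f(\Xi),\quad X\leftarrow\frac{\Xi'+AY}{\omega_+},\quad x^k=\operatorname{Re}\frac{\Xi'-\Xi}{\omega_+-\omega_-},$$

$$\Upsilon=\omega_-Y+A^\top X,\quad\Upsilon'=\mathrm{Sweep}_g(\Upsilon),\quad Y\leftarrow\frac{\Upsilon'-A^\top X}{\omega_+},\quad y^k=\operatorname{Re}\frac{\Upsilon'-\Upsilon}{\omega_+-\omega_-}.$$

If $h=\bar h$, the imaginary parts of $\Xi'$ and $\Upsilon'$ are discarded as soon as these vectors are returned.

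Every gradient call submits one point. Every round consists of two real matrix-vector products, or of a single one when $h=\bar h$. The second main result is proved in Appendix B.

**Theorem 3.7.** Let $\kappa_x,\kappa_y\ge K+1$ and $0<h\le\bar h$. In $k$ cycles, Algorithm 1 uses $2k$ rounds, $kn_x+1$ gradients of $f$, and $kn_y+1$ gradients of $g$. Its output $z^k=(x^k,y^k)$ satisfies

$$\|z^k-z^*\|^2\le\frac{\max\{\kappa_x,\kappa_y\}+3}{K\sinh^2h}\,e^{-4h(k-1)}\,\|z^*\|^2.\tag{15}$$

Call a triple $(r,\nu_f,\nu_g)$ *attainable* if there are $\epsilon$-accurate fixed-schedule algorithms whose budgets, divided by $\ln(1/\epsilon)$, have upper limits at most $r,\nu_f,\nu_g$ as $\epsilon\to0$.

**Corollary 3.8 (The trade-off curve).** Let $\kappa_x,\kappa_y>K+1$. Every attainable triple has $r\ge1/(\gamma(\kappa_x)\bar h)$. For $0<h\le\bar h$, the infimum $\nu_f^*$ of $\nu_f$ over attainable triples with $r=1/h$ satisfies

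$$\sqrt{\kappa_x}\,\frac{I(h/\gamma(\kappa_x))}h\ \le\ \nu_f^*\ \le\ \frac{(\sqrt{\kappa_x}+1)I(h)+\frac12}h.\tag{16}$$

The same holds for $\nu_g^*$ with $\kappa_y$, and Algorithm 1 meets both upper bounds at once. Consequently, $\nu_f^*/\sqrt{\kappa_x}$ and $\nu_g^*/\sqrt{\kappa_y}$ both tend to

1. $I(h)/h$, if $\ell,h$ are fixed and $\kappa_x,\kappa_y\to\infty$;
2. $c\arcsin(1/c)$, if $h=\bar h/c$ with $c\ge1$ fixed, $\ell\to\infty$, and $\min\{\kappa_x,\kappa_y\}/\ell^2\to\infty$.

*Proof.* Dividing (12) by $\ln(1/\epsilon)$ and letting $\epsilon\to0$ gives $1\le\gamma(\kappa_x)\,r\,S(\nu_f/(r\sqrt{\kappa_x}))$. This yields both lower bounds. By (15), $\ln(1/\epsilon)/(2h)+O(1)$ cycles suffice, which yields the upper bound. The first limit follows from the continuity of $I$. In the second regime $\gamma\to1$ and $\ell h\to1/c$, so (5) shows that $\ell I(h)$ and $\ell I(h/\gamma)$ both tend to $\arcsin(1/c)$. ∎

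**Remark 3.9.** In the second regime, doubling the number of rounds lowers the gradient factor from $\pi/2$ to $\pi/3$. The smallest common factor by which a fixed-schedule method can exceed all three bounds in (2) is $1/\sin1\approx1.188$, the solution of $c=c\arcsin(1/c)$.

## 4 Lower bound for general deterministic algorithms

### 4.1 An instance built during the run

The block of Lemma 3.4 depends on $n$, which is unknown in advance when the order of calls is adaptive. We therefore lower the level, keep it low, and restore it with one silent coordinate when the algorithm applies $A^\top$.

In this section $m$ bounds the number of rounds that apply $A^\top$. Rounds that apply only $A$ are not counted. The symbol $o(1)$ refers to the regime

$$\ell\to\infty,\qquad\min\{\kappa_x,\kappa_y\}/\ell^2\to\infty.\tag{17}$$

**Theorem 4.1.** Fix $\alpha\in(0,1)$ and let $D(\alpha)=1-\alpha+\sqrt{1-\alpha^2}-\alpha\arccos\alpha$. In regime (17), every $\epsilon$-accurate algorithm of Definition 2.2 satisfies

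$$m+1\ge(1-o(1))\,\frac\ell2\ln\frac1\epsilon\qquad\text{and}\qquad\ln\frac1\epsilon\le(1+o(1))\Big[\frac{\alpha N_f}{\sqrt{\kappa_x}}+\frac{(m+1)D(\alpha)}\ell\Big],\tag{18}$$

uniformly in $\epsilon$ and in the algorithm. In particular, if $m+1\le(1+o(1))\frac\ell2\ln(1/\epsilon)$, then

$$N_f\ge\Big(\frac{2+\pi}4-o(1)\Big)\sqrt{\kappa_x}\,\ln\frac1\epsilon.$$

The proof is in Appendix C.

### 4.2 Tightness of the bound

As $\epsilon\to0$, Algorithm 1 with $h=\bar h$ attains the first bound in (18). The best gradient factor for deterministic algorithms that attain this bound thus lies between $(2+\pi)/4\approx1.285$ and $\pi/2\approx1.571$. We have not closed this gap.

A random schedule reaches the smaller value, so the factor $\pi/2$ does not extend to randomized methods. Communicating at random times is an idea familiar from ProxSkip [15]. Here it is used to skip the slow final part of each sweep.

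**Proposition 4.2.** In regime (17), Algorithm 1 with $h=\bar h$ has a randomized version that uses two matrix-vector products per cycle and satisfies (15) in expectation on every fixed instance. Its expected numbers of gradients per cycle are

$$\Big(\frac{2+\pi}4+o(1)\Big)\,2\bar h\sqrt{\kappa_x}\qquad\text{and}\qquad\Big(\frac{2+\pi}4+o(1)\Big)\,2\bar h\sqrt{\kappa_y}.$$

The proof is in Appendix D. We claim no lower bound for randomized methods.

## 5 Conclusion

For deterministic fixed-schedule methods on the smooth bilinear class, the proximal bound of [1] and the gradient bound of [2] are the two ends of the single inequality (12). This inequality is sharp, including its leading constant, in the limits of Corollary 3.8.

Three questions remain open. The first is the exact curve for adaptive or randomized methods. The second is the curve when $\ell^2$ is comparable to or larger than $\kappa_x,\kappa_y$. The third is the curve when individual products are counted in place of rounds, for which our bounds match only at the endpoint $h=\bar h$.

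## A Proof of Lemma 3.4

For $n=0$ take the empty block, so assume $n\ge1$. A hat denotes an object of Section 2.1 formed with $\hat K$ and $\hat\ell=(\hat K-1)^{1/2}$ in place of $K$ and $\ell$. Write $\gamma=\gamma(\kappa)$ and $\delta=(\kappa-K)^{-1/2}<1$.

**The angles.** Given $\varphi_n\in[0,\pi]$, define backwards

$$\varphi_{k-1}=\varphi_k-2\sigma_k,\qquad\sigma_k=\arcsin\frac{\hat\rho(\varphi_k)}{2\sqrt\kappa},\qquad k=n,\dots,1.$$

Since $\hat\rho^2\le4K$, we have $\sqrt\kappa\cos\sigma_k\ge1/\delta$. Hence $2\sigma_k\le2\tan\sigma_k\le\delta\hat\rho(\varphi_k)$. Because $\hat\rho$ is $1$-Lipschitz,

$$\int_{\varphi_{k-1}}^{\varphi_k}\frac{d\varphi}{\hat\rho}\le-\ln(1-\delta)\le\frac\delta{1-\delta}=\frac\gamma{\sqrt\kappa}.\tag{19}$$

**Case 1: the choice $\varphi_n=\pi$ gives $\varphi_0>0$.** Let $\varphi^\circ\in(0,\pi)$ be the largest value of $\varphi_n$ that gives $\varphi_0=0$. For $\varphi_n\in(\varphi^\circ,\pi)$, all the angles lie in $(0,\pi)$. Numbering coordinates within the block, take $n$ active coordinates

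$$q_k=t_k\sin2\sigma_k,\qquad s_k=t_k\sqrt{\hat K}\sin\varphi_k,\qquad p_k=t_k\sqrt{\hat K}\,(\sin\varphi_k-\sin\varphi_{k-1}),$$

where $t_k>0$ is determined by $s_kq_k=G_k$. Then $s_k>\max\{p_k,0\}$, and

$$0<\frac{s_k}{\kappa q_k}=\frac{\sqrt{\hat K}\sin\varphi_k}{\hat\rho(\varphi_k)\sqrt\kappa\cos\sigma_k}\le\delta.$$

By (6), the levels stay positive and

$$\frac{G_{n+1}}{G_1}=\frac{\sin\varphi_0}{\sin\varphi_n}\prod_{k=1}^n\Big(1-\frac{s_k}{\kappa q_k}\Big).$$

The product lies in $[(1-\delta)^n,1]$. So the ratio tends to $0$ as $\varphi_n\downarrow\varphi^\circ$, and to $\infty$ as $\varphi_n\uparrow\pi$. By continuity we can choose $\varphi_n$ with

$$\frac{G_{n+1}}{G_1}=\frac{\hat\rho(\varphi_0)^2}{\hat\rho(\varphi_n)^2}.\tag{20}$$

We claim that this choice closes the block. Abbreviate $\varphi=\varphi_{k-1}$, $\varphi'=\varphi_k$ and $\sigma=\sigma_k$. Since $\varphi'-\varphi=2\sigma$,

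$$\hat\rho(\varphi)^2\sin\varphi'-\hat\rho(\varphi')^2\sin\varphi=(\hat K+1)(\sin\varphi'-\sin\varphi)-2\sqrt{\hat K}\sin2\sigma,$$

$$4\sin\varphi\sin\varphi'\sin^2\sigma=\sin^22\sigma-(\sin\varphi'-\sin\varphi)^2.$$

Using these identities, (6), and $\hat\rho(\varphi')^2/\kappa=4\sin^2\sigma$, we get

$$\begin{aligned}\hat\rho(\varphi)^2G_k-\hat\rho(\varphi')^2G_{k+1}&=(\hat K+1)p_kq_k-2\hat Kq_k^2+4t_k^2\hat K\sin\varphi\sin\varphi'\sin^2\sigma\\&=(\hat K+1)p_kq_k-\hat Kq_k^2-p_k^2\\&=(p_k-q_k)(\hat Kq_k-p_k).\end{aligned}$$

Summing over $k$ and using (20) proves (7).

**Case 2: the choice $\varphi_n=\pi$ gives $\varphi_0\le0$.** We use a *stalling block*, which has three parts.

- A silent coordinate with $(p,q)=(\sqrt{\hat K}\,t,\ t)$, where $\sqrt{\hat K}\,t^2$ equals the starting level. The level drops to zero.
- Then $n$ active coordinates with $s=p=q=0$.
- A silent coordinate with $(p,q)=(-\sqrt{\hat K}\,t',\ t')$, where $t'=t\,\hat\rho(0)/\hat\rho(\pi)$.

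The sum in (7) is $\sqrt{\hat K}\,\big(\hat\rho(0)^2t^2-\hat\rho(\pi)^2t'^2\big)=0$. The level is multiplied by $\hat\rho(0)^2/\hat\rho(\pi)^2$.

**The estimate.** By Lemma 2.1 and (19), in both cases the level is multiplied by $e^{-2(\theta_1-\theta_0)}$ for an interval $[\theta_0,\theta_1]$ with

$$\int_{\theta_0}^{\theta_1}\frac{d\theta}{\hat v(\theta)}\le\frac{n\gamma}{\sqrt\kappa}.$$

Let $\eta=(\theta_1-\theta_0)/2$. The function $1/\hat v$ is even and increasing in $|\theta|$, so $\hat I(\eta)\le n\gamma/(2\sqrt\kappa)$.

Finally,

$$\frac{\ell^2}{\hat\ell^2}=1+\frac K{\kappa-1}\le\frac\kappa{\kappa-K}\le\gamma^2.$$

By convexity of $\sinh$, this gives $\ell\sinh(\theta/\gamma)\le\hat\ell\sinh\theta$ for $\theta\ge0$. Hence $\eta/\gamma\le\bar h$ and $I(\eta/\gamma)\le\hat I(\eta)/\gamma\le n/(2\sqrt\kappa)$. Thus $\eta\le\gamma S(n/(2\sqrt\kappa))$. The level is multiplied by $e^{-4\eta}$, which proves the lemma. ∎

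## B Proof of Theorem 3.7

**One gradient step.** The function $\tilde f=f-\frac12\|\cdot\|^2$ is convex, and its gradient $u$ is $M$-Lipschitz. By [16, Theorem 2.1.5], for all $a,a'$,

$$\tilde f(a')\ge\tilde f(a)+\langle u(a),a'-a\rangle+\frac{\|u(a)-u(a')\|^2}{2M}.\tag{21}$$

Put $u^*=u(x^*)$, $a^+=a-u(a)/M$, and

$$\psi(a)=\tilde f(a)-\tilde f(x^*)-\langle u^*,a-x^*\rangle-\frac{\|u(a)-u^*\|^2}{2M}.$$

Then $\psi\ge0$ and $\psi(x^*)=0$, and (21) can be rewritten as

$$\psi(a)-\psi(a')\le\langle u(a)-u^*,\,a^+-(a')^+\rangle.\tag{22}$$

Consider a step of (14) from $\varphi$ to $\varphi'=\varphi+2\sigma$. Let $a$ be the new query point and $a_{\rm old}$ the previous one, so that $b=a_{\rm old}^+$. Initially $a_{\rm old}=0$. Put $\tilde u=u(a)-u^*$, $w=\rho(\varphi)^2$ and $w'=\rho(\varphi')^2$. Then

$$\frac wM=4\sin^2\sigma,\qquad w'-w=4\sqrt K\sin(\varphi+\sigma)\sin\sigma\ge0.$$

Define

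$$\Xi^*(\varphi)=u^*+\sqrt Ke^{i\varphi}x^*=\omega(\varphi)x^*-Ay^*,$$

where the second equality is (4). Let $E=\Xi-\Xi^*(\varphi)$ be the error before the step, and let $E'$ be the error after it, measured from $\Xi^*(\varphi')$.

Add (22) for $a'=a_{\rm old}$ with weight $w$ and for $a'=x^*$ with weight $w'-w$. This gives

$$\begin{aligned}w'\psi(a)-w\psi(a_{\rm old})&\le\Big\langle\tilde u,\ w'a-wb-\frac wMu(a)-(w'-w)x^*\Big\rangle-\frac{w'-w}M\|\tilde u\|^2\\&\le4\sin\sigma\,\big\langle\tilde u,\operatorname{Im}(e^{i\sigma}E)\big\rangle-4\sin^2\sigma\,\|\tilde u\|^2.\end{aligned}$$

The second line uses the formula for $a$ and the identity

$$4\sin\sigma\operatorname{Im}\big(e^{i\sigma}\Xi^*(\varphi)\big)=\frac wMu^*+(w'-w)x^*.$$

On the other hand,

$$E'=\tilde u+e^{2i\sigma}(E-\tilde u)=e^{i\sigma}\big(e^{i\sigma}E-2i\sin\sigma\,\tilde u\big).$$

So the upper bound just obtained equals $\|E\|^2-\|E'\|^2$. Writing $\psi_x$ for the value of $\psi$ at the latest query point, we conclude that

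$$\rho(\varphi)^2\,\psi_x+\|\Xi-\Xi^*(\varphi)\|^2\tag{23}$$

does not increase during a sweep. If $h=\bar h$, then $\Xi^*(\varphi_+)$ is real, and discarding $\operatorname{Im}\Xi'$ does not increase (23) either.

The same holds for $g$, with $\psi_y$ in place of $\psi_x$ and with target $\omega(\varphi)y^*+A^\top x^*$.

**One cycle.** Let $\tilde X=X-x^*$ and $\tilde Y=Y-y^*$, and define

$$V_x(\omega)=|\omega|^2\psi_x+\|\omega\tilde X-A\tilde Y\|^2+\big[\ell^2\psi_y+\ell^2\|\tilde Y\|^2-\|A\tilde Y\|^2\big],$$

$$V_y(\omega)=|\omega|^2\psi_y+\|\omega\tilde Y+A^\top\tilde X\|^2+\big[\ell^2\psi_x+\ell^2\|\tilde X\|^2-\|A^\top\tilde X\|^2\big].$$

The brackets are nonnegative, and each is constant during the corresponding phase. By (23), $V_x(\omega_+)$ after an $x$-phase is at most $V_x(\omega_-)$ before it. The same holds for $V_y$ and a $y$-phase.

Expanding the squares with the Hermitian inner product gives

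$$V_x(\omega)=|\omega|^2(\psi_x+\|\tilde X\|^2)+\ell^2(\psi_y+\|\tilde Y\|^2)-2\operatorname{Re}\langle\omega\tilde X,A\tilde Y\rangle,$$

$$V_y(\omega)=\ell^2(\psi_x+\|\tilde X\|^2)+|\omega|^2(\psi_y+\|\tilde Y\|^2)+2\operatorname{Re}\langle\bar\omega\tilde X,A\tilde Y\rangle.$$

Since $|\omega_\pm|=\ell e^{\pm h}$ and $\omega_-=-e^{-2h}\overline{\omega_+}$, in every state we have

$$V_y(\omega_-)=e^{-2h}V_x(\omega_+),\qquad V_x(\omega_-)=e^{-2h}V_y(\omega_+).$$

Let $V^0$ be the initial value of $V_x(\omega_-)$. It follows that the potentials at both ends of both phases of cycle $k$ are at most $e^{-4h(k-1)}V^0$. Moreover,

$$V^0\le\ell^2\Big[\frac{\kappa_x-1}2\|x^*\|^2+\frac{\kappa_y-1}2\|y^*\|^2+(\|x^*\|+\|y^*\|)^2\Big]\le\frac{\ell^2}2\big(\max\{\kappa_x,\kappa_y\}+3\big)\|z^*\|^2.$$

**The output.** We have $\Xi^*(\varphi_+)-\Xi^*(\varphi_-)=(\omega_+-\omega_-)x^*$. The squared errors of $\Xi$ and $\Xi'$ are each bounded by the potential. By Lemma 2.1,

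$$\|x^k-x^*\|^2\le\frac{2\|\Xi'-\Xi^*(\varphi_+)\|^2+2\|\Xi-\Xi^*(\varphi_-)\|^2}{|\omega_+-\omega_-|^2}\le\frac{e^{-4h(k-1)}V^0}{\ell^2K\sinh^2h}.$$

The same bound holds for $y^k$. Adding the two proves (15). ∎

## C Proof of Theorem 4.1

Write $\kappa=\kappa_x$. We build the chain during the run.

- At each $f$-call, append an active coordinate and release the columns of $U$ up to it.
- At each round that applies $A^\top$, close the current block. Release its remaining columns of $U$ and its column of $W$.
- When the algorithm stops, close the current block and append the last coordinate.

By Proposition 3.2, the answers to $f$-calls do not depend on later coordinates. All matrix products involve only closed blocks. At any time the chain can be completed to an instance that agrees with all answers so far, so the budget applies. There are thus at most $m+1$ blocks, and (11) gives $\ln(1/\epsilon)\le-\frac12\ln G_d$. In regime (17) we have $\sqrt{\hat K}=(1+o(1))\ell$.

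The stalling block of Appendix A can be built without knowing $n$. Using it throughout gives

$$\ln\frac1\epsilon\le(m+1)\ln\frac{\sqrt{\hat K}+1}{\sqrt{\hat K}-1},$$

which is the first inequality in (18).

For the second inequality, let $G$ be the current level and $J$ the partial sum (7) over the open block. Put

$$Z=G+\frac J{(\sqrt{\hat K}+1)^2},\qquad r=\frac GZ.$$

We will keep $J\ge0$. The block can then be closed by a silent coordinate with

$$p=-\sqrt{\hat K}\,q,\qquad\sqrt{\hat K}\,(\sqrt{\hat K}+1)^2q^2=J,$$

after which the level equals $Z$. By (6), an active coordinate $(s,p,q)$ changes $Z$ to

$$Z'=Z-\frac{s(s-p)}\kappa-\frac{(p+\sqrt{\hat K}\,q)^2}{(\sqrt{\hat K}+1)^2}.\tag{24}$$

Fix $\beta\in(\alpha,1)$. Each block starts with $r=1$ and uses two kinds of active coordinates. In both, $q>0$ is determined by $sq=G$.

**While $r>\beta$.** Put $b=\alpha/r$ and $c=\sqrt{1-b^2}$, and take $s=\sqrt\kappa\,bq$ and $p=\sqrt{\hat K}\,cq$. Both $b$ and $c$ are bounded away from zero. Far enough into regime (17) we thus have $s>p$ and $q\le p\le\hat Kq$, so $J$ does not decrease. From (6) and (24),

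$$\frac{G'}G=\Big(1-\sqrt{\frac{\hat K}\kappa}\,\frac cb\Big)\Big(1-\frac b{\sqrt\kappa}\Big),\qquad0\le Z-Z'\le\big(b^2+(1+c)^2\big)q^2=\frac{2(1+c)G}{b\sqrt\kappa}.$$

Hence, uniformly over these steps,

$$r-r'=(1+o(1))\sqrt{\frac{\hat K}\kappa}\,\frac{rc}b=o(1).$$

Using $1+c=b^2+c(1+c)$ and $rb=\alpha$, we obtain

$$\frac12\ln\frac Z{Z'}\le(1+o(1))\frac{r(1+c)}{b\sqrt\kappa}=(1+o(1))\Big[\frac\alpha{\sqrt\kappa}+\frac{(1+c)(r-r')}{\sqrt{\hat K}}\Big].$$

The intervals $[r',r]$ lie in $[\alpha,1]$, do not overlap, and have length $o(1)$. So the sum of $(1+c)(r-r')$ over a block is at most

$$\int_\alpha^1\Big(1+\sqrt{1-\alpha^2/r^2}\Big)dr+o(1)=D(\alpha)+o(1).$$

**Once $r\le\beta$.** Take $s=\sqrt\kappa\,q$ and $p=q$. Then $J$ is unchanged and $G'=(1-\kappa^{-1/2})^2G$. Thus $r$ stays at most $\beta$, and

$$\frac12\ln\frac Z{Z'}\le(1+o(1))\frac\beta{\sqrt\kappa}.$$

Summing over all blocks gives the second inequality in (18) with $\beta N_f$ in place of $\alpha N_f$. As $\beta>\alpha$ is arbitrary, (18) follows.

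If $m+1\le(1+o(1))\frac\ell2\ln(1/\epsilon)$, then for each fixed $\alpha$,

$$\frac{N_f}{\sqrt\kappa\ln(1/\epsilon)}\ge\frac{1-D(\alpha)/2}\alpha-o(1)=\frac{1+\arccos\alpha}2+\frac{1-\sqrt{1-\alpha^2}}{2\alpha}-o(1).$$

Letting $\alpha\downarrow0$ gives $(2+\pi)/4$. ∎

## D Proof of Proposition 4.2

For $h=\bar h$ we have $\varphi_-=0$ and $\varphi_+=\pi$. We describe the new sweep for $f$. The one for $g$ is analogous.

Use (13) with $M=\kappa_x-1$. In regime (17), every increment satisfies $2\sigma_j=(1+o(1))\ell/\sqrt{\kappa_x}=o(1)$. Let $n$ be the first index with $\varphi_n\ge\pi/2$, so that $\varphi_{n+1}<\pi$. Perform steps $0,\dots,n-1$ of (14), and then repeat the following trial.

1. Perform step $n$. Write the result as $\Xi=\zeta_1+\sqrt Ke^{i\varphi_{n+1}}\zeta_2$ with real vectors $\zeta_1,\zeta_2$.
2. Draw $\varphi\in\{\varphi_n,\pi\}$ independently, with $\mathbb E\cos\varphi=\cos\varphi_{n+1}$.
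3. Set $\Xi=\zeta_1+\sqrt Ke^{i\varphi}\zeta_2$, and end the sweep if $\varphi=\pi$.

For fixed $\zeta_1,\zeta_2$, the quantity (23) equals

$$\rho(\varphi)^2\psi_x+\big\|(\zeta_1-u^*)+\sqrt Ke^{i\varphi}(\zeta_2-x^*)\big\|^2,$$

which is affine in $\cos\varphi$. The draw therefore preserves its conditional expectation, and (23) is a nonnegative supermartingale. The sweep ends almost surely. By Fatou's lemma, the expected final value of (23) is at most its initial value. The rest of Appendix B then holds in expectation, which gives (15).

Each trial ends the sweep with probability

$$\frac{\cos\varphi_n-\cos\varphi_{n+1}}{1+\cos\varphi_n}=(1+o(1))\frac\ell{\sqrt{\kappa_x}}.$$

The expected length of the sweep is thus $(\frac\pi2+1+o(1))\sqrt{\kappa_x}/\ell$. Since $2\bar h=(2+o(1))/\ell$, this is the stated count. ∎
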